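# Lossless Convexification of Curvature Bounded Paths between Clear Endpoints over Low–Centered Spherical Forbidden Regions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives an exact convex formulation of constant–speed, curvature bounded path planning among spherical forbidden regions in $\mathbb R^n$, under two assumptions. First, a plane separates the centers of the regions from the endpoints, the departure does not descend toward it, and the arrival does not climb away from it. Second, the ray behind the start and the ray beyond the goal stay more than six turn radii from the regions and more than ten from the other endpoint. The number, radii and overlaps of the regions are arbitrary. We prove that a violation–free path of prescribed length and end poses exists if and only if one convex problem is feasible, and that the feasible lengths form a half–line. We then show that semidefinite programs on $N$ mesh intervals determine the global minimum length within $O(N^{-2})$, with a constant depending only on that length. A finitely terminating mesh refinement returns a path that satisfies all constraints at all times and is as close to the global optimum as desired.

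## 1 Introduction

Onboard trajectory optimization is commonly carried out by direct methods and sequential convex programming (SCP). For a fixed–wing vehicle among forbidden regions, both the constant–speed dynamics and the path constraints are nonconvex. SCP linearizes them and imposes them at finitely many mesh points. The result may therefore violate the constraints between the mesh points, and it may be far from the global optimum.

The first difficulty has been studied in [8] and [9]. Bae, Bai, Lee and Lee [2] approached it through the envelope of all planar curvature bounded paths with prescribed length and end poses, refining the mesh until a cover of each envelope is clear up to a tolerance. Their aim was to obtain violation–free trajectories without the loss of optimality caused by conservative constraints. They left higher dimensions open, and their guarantee does not bound the distance to the global optimum.

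Such a bound is hard to obtain in general. The structure of shortest paths without obstacles is classical [7], [17], but the planar problem with polygonal obstacles is NP–hard [16]. Approximation schemes such as [12] compete only with paths that are robust to perturbation.

Lossless convexification [1], [11] gives global optimality for linear systems with certain nonconvex control constraints. For spherical obstacles, semidefinite relaxations were developed in [10] and [15], and optimal collision–free motion of two robots is characterized in [13]. The closest earlier work is that of Graesdal, Amice, Parrilo and Tedrake [10]. For polynomial trajectories with quadratic costs, they proved that the relaxation amounts to planning in a space of higher dimension, so that it is exact when the additional dimensions do not help. We borrow this interpretation. Their problem does not have the constant–speed constraint, which is the main difficulty here.

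We prove that the curvature bounded problem is exactly convex under assumptions that can be read off the data. The centers of the forbidden balls must lie no higher than a plane, and the endpoints no lower. The departure must be level or climbing, and the arrival level or descending. Finally, the endpoints and the rays extending the path beyond them must have a fixed clearance. These are (A1) and (A2) of Section 2. They allow any number of overlapping domes, with arbitrarily narrow passages and radii arbitrarily smaller than the turn radius. They hold for the example of [2] when its no–fly zones are taken as domes. Under (A1) and (A2) we obtain the following results.

- A violation–free path of length $\ell$ exists if and only if a convex problem is feasible, and this happens exactly for $\ell\ge L^*$. A shortest path is recovered by an explicit formula (Theorem 2).
- Semidefinite programs on $N\ge L^*$ mesh intervals give $L^*$ within $\max\{L^{*2}/16,\,40\}/N^2$, in units of the turn radius (Theorem 3).
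- If these programs are solved exactly, mesh refinement stops with an exactly feasible path whose length is within any prescribed factor greater than one of $L^*$ (Theorem 4).

To our knowledge, this is the first exact convexification of curvature bounded planning among nonconvex obstacles with both end poses fixed.

As usual, C denotes a circular arc of maximum curvature and S a straight segment. The proof replaces the two end maneuvers by the convex hulls of their reachability sets, and allows the vehicle to slow down in between. Additional dimensions can then be folded into altitude, because the upper envelope of the possible altitude profiles is itself a trajectory. The main step is to show that the optimal vehicle never slows down. An additional dimension gives no advantage, and this bounds the total multiplier of *all* obstacle constraints by an absolute constant. The Pontryagin Maximum Principle (PMP) shows that slowing down would require a larger multiplier.

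Section 2 states the problem and its convex formulation. Section 3 develops lifting and folding, and Section 4 proves exactness. Section 5 treats the discretization. Section 6 gives examples, and Section 7 concludes.

## 2 Convex Formulation of the Path Planning Problem

Lengths are normalized so that the minimum turn radius is $1$. The data are points $p_0,p_1\in\mathbb R^n$ with $n\ge2$, unit vectors $a_0,a_1$, and open balls with centers $c_j$ and radii $r_j$, $j=1,\dots,J$. For $d\ge n$ we identify $\mathbb R^n$ with $\mathbb R^n\times\{0\}\subset\mathbb R^d$. Conditions on second derivatives are understood almost everywhere.

**Definition 1.** A *safe path* of length $\ell$ in $\mathbb R^d$ is a curve $\gamma\in W^{2,\infty}([0,\ell];\mathbb R^d)$ such that
$$|\gamma'|=1,\qquad |\gamma''|\le1,\qquad |\gamma-c_j|\ge r_j\quad\text{for all }j,$$
with $(\gamma,\gamma')(0)=(p_0,a_0)$ and $(\gamma,\gamma')(\ell)=(p_1,a_1)$.

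The original problem is as follows.

$[\mathbf{P0}_\ell]$: find a safe path of length $\ell$ in $\mathbb R^n$.

For a unit–speed curve, the Gram matrix of $\gamma,\gamma',\gamma''$ is determined by $\rho=|\gamma|^2$ and $k=|\gamma''|^2$. This suggests the problem below, where $X=[\,x\ \ x'\ \ x''\,]$.

$[\mathbf{P1}_\ell]$: find $x\in W^{2,\infty}([0,\ell];\mathbb R^n)$ and scalar functions $\rho\in W^{2,\infty}$, $k\in L^\infty$ such that
$$\Gamma\equiv\begin{pmatrix}\rho&\rho'/2&\rho''/2-1\\ \rho'/2&1&0\\ \rho''/2-1&0&k\end{pmatrix}\succeq X^TX,\tag{1}$$
$$k\le1,\qquad \rho-2c_j\cdot x+|c_j|^2\ge r_j^2\quad\text{for all }j,\tag{2}$$
$$(x,x',\rho)(0)=(p_0,a_0,|p_0|^2),\qquad (x,x',\rho)(\ell)=(p_1,a_1,|p_1|^2).\tag{3}$$

By the Schur complement, Eq. (1) is a linear matrix inequality of order $n+3$. Eqs. (2) and (3) are linear. Hence $[\mathbf{P1}_\ell]$ is convex. A safe path in any $\mathbb R^d$ gives a solution, with $x$ its projection onto $\mathbb R^n$.

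We call the $n$–th coordinate the *altitude*. Put $b_0=a_0$ and $b_1=-a_1$, and define the outer rays $\Lambda_i=\{p_i-tb_i:t\ge0\}$. The assumptions, after a rigid motion if necessary, are the following.

**(A1)** Every $c_j$ has altitude at most $0$. The points $p_i$ and the vectors $b_i$ have altitude at least $0$.

**(A2)** For $i=0,1$, the ray $\Lambda_i$ is at distance greater than $6$ from every ball and greater than $10$ from $p_{1-i}$.

## 3 Lifting and Folding of Curvature Bounded Paths

### 3.1 Lifting of the Convex Problem

The first lemma is a continuous–time counterpart of the interpretation in [10]. Its proof uses the feedback parametrization familiar from covariance steering [4].

**Lemma 1.** *If $(x,\rho,k)$ satisfies Eq. (1), there is $\zeta\in W^{2,\infty}([0,\ell];\mathbb R^2)$ such that $\gamma=(x,\zeta)$ satisfies $|\gamma|^2=\rho$, $|\gamma'|=1$ and $|\gamma''|^2\le k$. In particular, a solution of $[\mathbf{P1}_\ell]$ lifts to a safe path of length $\ell$ in $\mathbb R^{n+2}$.*

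**Proof.** Write
$$\Gamma-X^TX=\begin{pmatrix}\Sigma&f\\ f^T&k-|x''|^2\end{pmatrix},\qquad A=\begin{pmatrix}0&1\\0&0\end{pmatrix},\qquad B=\begin{pmatrix}0\\1\end{pmatrix}.$$
Differentiating the entries of $\Sigma$ gives $\Sigma'=A\Sigma+\Sigma A^T+Bf^T+fB^T$. For $\varepsilon>0$, the positive definite matrix
$$\Sigma_\varepsilon=\Sigma+\varepsilon\begin{pmatrix}1+s^2&s\\ s&1\end{pmatrix}$$
satisfies the same equation.

Put $A_\varepsilon=A+Bf^T\Sigma_\varepsilon^{-1}$ and solve $Z'=A_\varepsilon Z$ with $Z(0)=\Sigma_\varepsilon(0)^{1/2}$. Both $ZZ^T$ and $\Sigma_\varepsilon$ solve $S'=A_\varepsilon S+SA_\varepsilon^T$ with the same initial value, so they coincide. The rows of $Z$ are a curve $\zeta_\varepsilon$ and its derivative. By the Schur complement,
$$|\zeta_\varepsilon''|^2=f^T\Sigma_\varepsilon^{-1}f\le k-|x''|^2 .$$

As $\varepsilon\to0$, a subsequence converges in $C^1$ to a curve $\zeta$ with the same bound, and the Gram matrix of $\zeta,\zeta'$ is $\Sigma$. This proves the first claim. Eq. (3) forces $\zeta=\zeta'=0$ at both ends, and Eq. (2) gives the remaining conditions of Definition 1. ∎

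Write a point of $\mathbb R^d$ as $(y,z)$ with $y\in\mathbb R^{n-1}$, so that the first component $z_1$ of $z$ is the altitude. For a point $o\in\mathbb R^n$ of altitude $o_n$,
$$|(y,|z|)-o|^2=|(y,z)-o|^2-2o_n(|z|-z_1).\tag{4}$$
Thus replacing $z$ by $|z|$ does not increase the distance to a point of nonnegative altitude. Replacing $z$ by any number $\hat z\ge|z|$ does not decrease the distance to a point of nonpositive altitude.

### 3.2 The Problem with Free Terminal Altitude

Eq. (4) already settles an easier problem, which needs no clearance and admits the energy cost of [2]. Let $\Pi$ be the vertical ray going up from $p_1$.

**Theorem 1.** *Suppose that every $c_j$ has altitude at most $0$, and that $p_0,a_0,a_1$ have altitude at least $0$. In $[\mathbf{P0}_\ell]$ and $[\mathbf{P1}_\ell]$, require of the terminal position only that it lie on $\Pi$, and drop the condition on $\rho(\ell)$. Then one problem is feasible if and only if the other is, and $\inf\int|\gamma''|^2=\inf\int k$.*

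**Proof.** A path gives a solution of the convex problem with equal cost. Conversely, lift a solution to $(y,z)$ by Lemma 1, and put $\hat z(s)=|z(0)|+\int_0^s|z'|$. Then $\hat z\ge|z|$, $\hat z'=|z'|$ and $|\hat z''|\le|z''|$. Hence $(y,\hat z)$ has unit speed and squared curvature at most $k$, and it avoids the balls by Eq. (4). It starts at $p_0$, ends on $\Pi$, and has end directions $a_0$ and $a_1$. ∎

When the terminal altitude is fixed, the altitude must in general rise and then fall. If $|z'|$ does not vanish at the summit, this cannot be done at unit speed with the same $y$. The rest of this section and Section 4 deal with this obstruction.

### 3.3 The Convex Hull of the Reachability Set

Fix a pose $(p,b)$ in $\mathbb R^d$. For $t\ge\pi$, let $K(t)$ be the convex hull of the endpoints of all curves of length $t$ and curvature at most $1$ that start from this pose. The reachability sets themselves are described in [6] and [3]. Define
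$$K=K(5),\qquad g(q)=\operatorname{dist}(q,K(\pi))-(5-\pi),$$
and, for $0\le\alpha<\pi$,
$$m(\alpha)=p+b\tan\frac\alpha2,\qquad R(\alpha)=5-\alpha+\tan\frac\alpha2\ \ge\ 6-\frac\pi2 .$$

Let $w$ be a unit vector at angle $\omega<\pi$ from $b$. The CS curve of length $5$ that turns from $b$ to $w$ through the angle $\omega$ ends at
$$E(w)=m(\omega)+R(\omega)w .$$
This curve lies in the triangle with vertices $p$, $m(\omega)$ and $E(w)$.

**Lemma 2.**

(a) *$K=\{g\le0\}=\bigcap_\alpha\bar B(m(\alpha),R(\alpha))$, and $p\in K\subset\bar B(p,5)$.*

(b) *A boundary point of $K$ with outer unit normal $w\ne-b$ equals $E(w)$. One with outer normal $-b$ lies within distance $2$ of the ray $\{p-tb:t\ge0\}$.*

(c) *If $g(q)\le-\delta\le0$, then $|q-m(\alpha)|\le R(\alpha)-\delta$ for all $\alpha$. If $0\le\eta\le1$ and $g(q)\le-\frac3{26}\eta$, then $(q,\sqrt\eta)$ belongs to the set $K$ of $\mathbb R^{d+1}$.*

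**Proof.** Let $w$ make the angle $\omega\in[0,\pi]$ with $b$. The angle between $\gamma'(s)$ and $w$ is at least $\max\{\omega-s,0\}$, and a CS curve attains this bound. Therefore
$$\max_{q\in K(t)}(q-p)\cdot w=t-\omega+\sin\omega.\tag{5}$$
This shows that $p\in K$ and $K=\{g\le0\}$.

The support function of $\bar B(m(\alpha),R(\alpha))$ exceeds that of $K$ by
$$\Delta_\alpha(\omega)=\int_\alpha^\omega\sin\theta\,\Big(\tan\frac\theta2-\tan\frac\alpha2\Big)d\theta\ \ge0,\tag{6}$$
which vanishes at $\omega=\alpha$. Hence each ball contains $K$. Their intersection satisfies the support inequalities of $K$ for $\omega<\pi$, and by continuity for $\omega=\pi$. The ball with $\alpha=0$ is $\bar B(p,5)$. This proves (a).

For $\omega<\pi$, a maximizer in Eq. (5) with $t=5$ is also the maximizer over the ball with $\alpha=\omega$, which is $E(w)$. For $\omega=\pi$, a maximizer has the form $p-(5-\pi)b+\xi$ with $\xi\perp b$. Eq. (5) at the angle $\pi-\varepsilon$ gives
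$$(5-\pi)\cos\varepsilon+|\xi|\sin\varepsilon\le5-\pi+\varepsilon+\sin\varepsilon .$$
Letting $\varepsilon\to0$ gives $|\xi|\le2$. This proves (b).

If $g(q)\le-\delta$, then $\bar B(q,\delta)\subset K$, which gives the first part of (c). For $\delta=\frac3{26}\eta$ and $R=R(\alpha)$,
$$(R-\delta)^2+\eta=R^2-\delta\big(2R-\delta-\tfrac{26}3\big)\le R^2,$$
because $12-\pi>\frac3{26}+\frac{26}3$. ∎

We write $K_i,g_i,m_i,E_i$ for these objects at the pose $(p_i,b_i)$.

### 3.4 The Auxiliary Optimal Control Problem

From here to the end of Section 5, (A1) and (A2) are assumed. In the following problem the speed may vary and the end velocities are free.

$[\mathbf{P2}]$: minimize $\tau$ over $x\in W^{2,\infty}([0,\tau];\mathbb R^d)$ subject to
$$|x'|\le1,\quad|x''|\le1,\quad|x-c_j|\ge r_j,\quad x(0)\in K_0,\quad x(\tau)\in K_1 .$$

The next lemma constructs an extremal profile of the kind known from Markov–Krein theory [14].

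**Lemma 3.** *For every vector–valued $z\in W^{2,\infty}([0,\tau])$ there is a scalar $\hat z\in W^{2,\infty}([0,\tau])$, equal to $|z|$ at both ends, such that*
$$\hat z\ge|z|,\qquad|\hat z'|\le|z'|,\qquad|\hat z''|\le|z''|.$$
*Moreover, $\hat z$ is nondecreasing up to some time and nonincreasing afterwards.*

**Proof.** Put $\sigma=|z'|$ and $A(s)=\int_0^s|z''|$. For a constant $\vartheta$, define
$$\hat z(0)=|z(0)|,\qquad \hat z'=\operatorname{median}\{-\sigma,\ \vartheta-A,\ \sigma\}.\tag{7}$$
Between times $s<t$, each of the three functions changes by at most $A(t)-A(s)$, and so does their median. This gives the derivative bounds. The last claim holds because $\vartheta-A$ is nonincreasing.

As $\vartheta$ varies, $\int\hat z'$ takes all values in $[-\int\sigma,\int\sigma]$. We choose $\vartheta$ so that $\hat z(\tau)=|z(\tau)|$.

Let $f=e\cdot z$ for a unit vector $e$. Since $|f'|\le\sigma$, the difference $\hat z'-f'$ is nonnegative where $\vartheta-A-f'\ge0$ and nonpositive elsewhere. The function $\vartheta-A-f'$ is nonincreasing. Hence $\hat z-f$ attains its minimum at an endpoint, where it is nonnegative. As $e$ is arbitrary, $\hat z\ge|z|$. ∎

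We call the curve $(y,\hat z)$ in $\mathbb R^n$ the *fold* of $(y,z)$.

**Proposition 1.** *The fold of a feasible curve of $[\mathbf{P2}]$ is feasible. The minimum $\tau^*$ of $[\mathbf{P2}]$ exists, is positive, and is the same for all $d\ge n$.*

**Proof.** By Lemma 3 and Eq. (4), the fold obeys the derivative bounds and avoids the balls. By (A1), all points $m_i(\alpha)$ have nonnegative altitude. Hence Eq. (4) and Lemma 2(a) show that the endpoints remain in $K_0$ and $K_1$. The infimum is therefore independent of $d$.

A feasible curve is obtained by rising vertically from $p_0$, crossing above all balls and descending to $p_1$, coming to rest at the corners. The infimum is attained by the Arzelà–Ascoli theorem. It is positive because $|p_0-p_1|>10$. ∎

## 4 Necessary Conditions and Exactness of the Convexification

### 4.1 Augmentation by a Constant Coordinate

Let $x$ be a minimizer of $[\mathbf{P2}]$ in $\mathbb R^n$, and write $\tau=\tau^*$. Consider the problem below on the fixed interval $[0,\tau]$. Its states are $(x,v,\eta)$, and its controls satisfy $|u|\le1$ and $\frac12\le\theta\le2$.

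$[\mathbf{P3}]$: minimize $\int_0^\tau\theta\,ds$ subject to
$$x'=\theta v,\qquad v'=\theta u,\qquad\eta'=0,$$
$$\tfrac12(|v|^2-1)\le0,\qquad\tfrac12\big(r_j^2-\eta-|x-c_j|^2\big)\le0,$$
$$g_0(x(0))+\tfrac3{26}\eta\le0,\qquad g_1(x(\tau))+\tfrac3{26}\eta\le0,\qquad0\le\eta(0)\le1 .$$

By Lemma 2(c), after a change of time, a feasible process gives a feasible curve $(x,\sqrt\eta)$ of $[\mathbf{P2}]$ in $\mathbb R^{n+1}$. Its cost is at least $\tau^*$ by Proposition 1. Hence the given minimizer, with $\eta=0$ and $\theta=1$, solves $[\mathbf{P3}]$.

We use the PMP in the following form [18, Ch. 9]. Consider a strong local minimizer of $\int L(\xi,w)\,ds$ on $[0,\tau]$ subject to $\xi'=f(\xi,w)$, state constraints $\Phi_l(\xi)\le0$ and endpoint constraints $G_i(\xi(0),\xi(\tau))\le0$, with $C^1$ data and a compact control set. Then there are numbers $\lambda_0,\beta_i\ge0$ and nonnegative measures $\nu_l$, not all zero, and a costate $\psi$ of bounded variation, with these properties:

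- $\beta_iG_i=0$, and $\nu_l$ is supported where $\Phi_l=0$.
- The control maximizes $H=\psi\cdot f-\lambda_0L$ almost everywhere.
- $d\psi=-H_\xi\,ds+\sum_l\nabla\Phi_l\,d\nu_l$.
- $(\psi(0^-),-\psi(\tau^+))=\sum_i\beta_i\nabla G_i$.

Near $\partial K_i$ the function $g_i$ is $C^1$, and on $\partial K_i$ its gradient $w_i$ is the outer unit normal. An inactive endpoint constraint is dropped and assigned $\beta_i=0$.

Let $F$ and $M$ be the costates of $x$ and $v$. Let $\lambda$ and $\nu_j$ be the measures of the speed and obstacle constraints. Put $\mu=|M|$, $\nu=\sum_j\nu_j$ and $\|\nu\|=\nu([0,\tau])$. The necessary conditions are as follows.

1. Costate differential:
$$dF=-\sum_j(x-c_j)\,d\nu_j,\qquad dM=-F\,ds+v\,d\lambda.\tag{8}$$
2. Maximum condition, in $u$ and in $\theta$:
$$M\cdot u=\mu,\qquad F\cdot v+\mu=\lambda_0.\tag{9}$$
3. Transversality:
$$M(0^-)=M(\tau^+)=0,\qquad F(0^-)=\beta_0w_0,\qquad F(\tau^+)=-\beta_1w_1.\tag{10}$$

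Integrating the costate equation of $\eta$ shows that the multiplier of $\eta(0)\ge0$ equals $\frac3{26}(\beta_0+\beta_1)-\frac12\|\nu\|$. Therefore $(\lambda_0,\beta_0,\beta_1,\lambda,\nu)\neq0$, and
$$\|\nu\|\le\tfrac3{13}(\beta_0+\beta_1).\tag{11}$$
This inequality is the purpose of the augmentation. It involves neither the number nor the radii of the balls.

### 4.2 The Optimal Speed Is Constant

**Proposition 2.** *Every minimizer $x$ of $[\mathbf{P2}]$ in $\mathbb R^n$ has unit speed. The vectors $w_0=x'(0)$ and $w_1=-x'(\tau)$ satisfy $w_i\ne-b_i$, and $x(0)=E_0(w_0)$, $x(\tau)=E_1(w_1)$.*

**Proof.** Call $s$ a *contact time* if $|x(s)-c_j|=r_j$ for some $j$. Since $K_i\subset\bar B(p_i,5)$, (A2) implies that all contact times are more than $1$ away from $0$ and $\tau$. Let $Z=\{s:|v(s)|=1\}$.

*Step 1: the speed multiplier.* Put $\varphi=M\cdot v$. By Eqs. (8) and (9),
$$d\varphi=(2\mu-\lambda_0)\,ds+d\lambda.\tag{12}$$
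Where $\mu>0$, we have $u=M/\mu$ and $(|v|^2)'=2\varphi/\mu$. The speed cannot exceed $1$, so $\varphi(s^+)\le0\le\varphi(s^-)$ for every $s\in Z$. At $s=0$ and $s=\tau$, the outer inequality comes from Eq. (10).

The jump of $\varphi$ at $s$ is $\lambda(\{s\})\ge0$. Hence $\lambda$ has no atoms, $M$ is continuous, and $\varphi=0$ on $Z\cup\{0,\tau\}$. Outside this set $\varphi'=2\mu-\lambda_0$ is bounded, so $\varphi$ is Lipschitz. Since $\varphi'=0$ almost everywhere on $Z$, the measure $\lambda$ has the density
$$\lambda=(\lambda_0-2\mu)\mathbf 1_Z\in[0,\lambda_0].\tag{13}$$
In particular $M$ is Lipschitz.

*Step 2: a differential inequality.* Let $I=(s_1,s_2)$ be a component of $\{\mu>0\}$. On $I$ the unit vector $u=M/\mu$ is locally Lipschitz. On $Z\cap I$ we have $v\cdot u=0$, and so $v\cdot u'=-1$ almost everywhere on that set. It follows that $\mu'=M'\cdot u=-F\cdot u$.

Differentiating once more, and using $F=\lambda v-\mu'u-\mu u'$, gives
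$$d\mu'=(\lambda+\mu|u'|^2)\,ds+\sum_j(x-c_j)\cdot u\ d\nu_j .$$
On the support of $\nu_j$, the $C^2$ function $|x-c_j|^2$ is at a minimum. Thus $(x-c_j)\cdot u\ge-|v|^2\ge-1$ there, and
$$d\mu'\ge(\lambda+\mu|u'|^2)\,ds-d\nu\qquad\text{on }I .$$

The bounded function $\mu'$ therefore has one–sided limits at the ends of $I$. Since $\mu$ vanishes there, $\mu'(s_1^+)\ge0\ge\mu'(s_2^-)$. For $s<t$ in $I$ we conclude that
$$\mu'(s)-\mu'(t)\le\nu(I),\qquad|\mu'(s)|\le\nu(I),\qquad\int_I(\lambda+\mu|u'|^2)\le\nu(I).\tag{14}$$

*Step 3: the total obstacle multiplier.* Near $s=0$ there is no contact, so $M(s)=-s\beta_0w_0+\int_0^s\lambda v$. By Eq. (13),
$$\beta_0\le\lambda_0+\liminf_{s\downarrow0}\frac{\mu(s)}s .$$
The last term is $\mu'(0^+)$ if a component of $\{\mu>0\}$ begins at $0$, and it is zero otherwise. The analogous bound holds for $\beta_1$.

The two slope terms sum to at most $\|\nu\|$. This follows from the first inequality of Eq. (14) if they come from one component, and from the second otherwise. Eq. (11) now gives $\|\nu\|\le\frac3{13}(2\lambda_0+\|\nu\|)$, that is, $\|\nu\|\le\frac35\lambda_0$. If $\lambda_0=0$, all multipliers would vanish. We may therefore normalize so that
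$$\lambda_0=1,\qquad\|\nu\|\le\tfrac35 .$$

*Step 4: unit speed.* We claim that $\mu<\frac12$. Otherwise, let $t_1\le t_2$ be the first and last times at which $\mu=\frac12$ in some component $I=(s_1,s_2)$. Let $A>0$ be the supremum of $\mu'$ on $(s_1,t_1)$, and $B>0$ that of $-\mu'$ on $(t_2,s_2)$. By Eq. (14), $A+B\le\frac35$.

Let $Q$ be the integral of $1-2\mu$ over these two intervals. Since $\int_0^{1/2}(1-2\mu)\,d\mu=\frac14$,
$$Q\ge\frac1{4A}+\frac1{4B}\ge\frac1{A+B}\ge\frac53 .$$
On the other hand, $1-2\mu=\lambda-\varphi'$ by Eq. (12), and $|\varphi|\le\mu$. Hence
$$Q\le\int_I\lambda+|\varphi(t_1)|+|\varphi(t_2)|\le\frac35+1=\frac85 .$$
This contradiction proves the claim.

On a component of $(0,\tau)\setminus Z$ we would now have $\varphi'=2\mu-1<0$, although $\varphi$ vanishes at both of its ends. Thus $Z=[0,\tau]$.

*Step 5: the ends.* We now have $\lambda=1-2\mu$, and $|u'|\ge|v\cdot u'|=1$ on each component $I$. Eq. (14) yields
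$$\int_I(1-\mu)\le\nu(I)\le\tfrac35 .$$
Therefore $I$ contains a contact time and $|I|\le\frac65$. Since $|\mu'|\le\frac35$, it follows that $\mu\le\frac9{25}$, and then that $|I|\le\frac{15}{16}$.

Consider the relatively open set of times more than $\frac{15}{16}$ away from all contact times. On it $M=0$ and $\lambda=1$, so Eq. (8) shows that $v=F$ is locally constant. This set contains $0$ and $\tau$. By Eq. (10), $\beta_0=\beta_1=1$. The endpoints are thus boundary points of $K_0$ and $K_1$, with outer normals $v(0)$ and $-v(\tau)$.

Suppose that $v(0)=-b_0$. By Lemma 2(b), the curve stays within $2$ of $\Lambda_0$ for as long as $v=-b_0$. It is then more than $4$ away from every ball, so $v$ is locally constant. Hence $v=-b_0$ on all of $[0,\tau]$. This gives $\operatorname{dist}(p_1,\Lambda_0)\le7$, contrary to (A2). The other end is symmetric, and Lemma 2(b) completes the proof. ∎

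### 4.3 Prescribed Lengths and the Exactness Theorem

To reach every larger length we use a three–arc elongation, as in [5]. We need to know that it stays near the start.

**Lemma 4.** *Consider a CS curve of length $5$ with turning angle $\alpha\in[0,\pi)$. Its end poses are joined by curves of curvature at most $1$ of every length $\ell\ge5$, all lying within distance $6$ of the initial point.*

**Proof.** Use complex coordinates in which the curve starts at $0$ with direction $1$ and turns left. The right turning circle at the start has center $-i$. Let $o(t)$ be the center of the right turning circle at distance $t$ along the segment. Then
$$D(t)\equiv o(t)+i=4\sin\tfrac\alpha2\,e^{i\alpha/2}+te^{i\alpha},$$
$$|D|^2=16\sin^2\tfrac\alpha2+4t\sin\alpha+t^2=4\operatorname{Im}D+t^2 .$$
The modulus $|D|$ increases with $t$, and reaches $4$ at some $t^*\le4\cos\frac\alpha2<5-\alpha$.

For $t\le t^*$, write $D=4\sin\psi\,e^{i\chi}$ with $\frac\alpha2\le\psi\le\frac\pi2$ and $\frac\alpha2\le\chi\le\alpha$. The last identity gives $\sin\chi<\sin\psi$ for $t>0$. By continuity $\chi<\frac\pi2$, and so $\chi\le\psi$.

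Now turn right by $\psi-\chi$, left by $2\psi$, and right by $\psi+\chi-\alpha$. The center of the last circle is
$$-i+2ie^{i(\chi-\psi)}-2ie^{i(\chi+\psi)}=o(t),$$
and the final direction is $e^{i\alpha}$. Hence this curve rejoins the segment. The added length is $4\psi-2\alpha-t$. It is continuous, zero at $t=0$, and nonnegative at $t^*$ because $4\cos\frac\alpha2\le2(\pi-\alpha)$.

At $t^*$ the middle arc is a half circle. Insert segments of a common length in $[0,\pi]$ before and after it. In this way every added length in $[0,2\pi]$ is attained. All three centers stay within $\max\{5,\,1+\sqrt{4+\pi^2}\}=5$ of the origin, so the curves stay within $6$. Full circles at the start supply the remaining lengths. ∎

**Theorem 2.** *Assume (A1) and (A2), and put $L^*=10+\tau^*$. For every $\ell>0$ the following are equivalent.*

(i) *There is a safe path of length $\ell$ in $\mathbb R^n$.*

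(ii) *The convex problem $[\mathbf{P1}_\ell]$ is feasible.*

(iii) *$\ell\ge L^*$.*

*Moreover, let $(x,\rho,k)$ be any solution of $[\mathbf{P1}_{L^*}]$, and let $y$ consist of the first $n-1$ coordinates of $x$. Put $\bar z=\sqrt{\rho-|y|^2}$, $\sigma=\sqrt{1-|y'|^2}$ and*
$$\hat z(s)=\min\Big\{\bar z(5)+\int_5^s\sigma,\ \ \bar z(L^*-5)+\int_s^{L^*-5}\sigma\Big\}.\tag{15}$$
*Then $(y,\hat z)$ on $[5,L^*-5]$, completed by a CS curve of length $5$ at each end, is a shortest safe path. Its altitude is nonnegative throughout.*

**Proof.** The implication (i)⇒(ii) was noted in Section 2.

Suppose (ii). Lemma 1 gives a safe path of length $\ell\ge|p_0-p_1|>10$ in $\mathbb R^{n+2}$. Its restriction to $[5,\ell-5]$ is feasible for $[\mathbf{P2}]$. Hence $\ell-10\ge\tau^*$ by Proposition 1, which is (iii).

Suppose (iii), and take a minimizer of $[\mathbf{P2}]$ in $\mathbb R^n$. By Proposition 2 it has unit speed and joins two CS curves of length $5$ with matching directions. These curves avoid the balls by (A2). The concatenation is a safe path of length $L^*$. Lemma 4 elongates its first piece by $\ell-L^*$ within distance $6$ of $p_0$, which proves (i).

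Finally, let $(y,z)$ be the lift of a solution of $[\mathbf{P1}_{L^*}]$, so that $|z|=\bar z$ and $|z'|=\sigma$. The fold of its middle part minimizes $[\mathbf{P2}]$, so it has unit speed. By Lemma 3, its altitude has derivative $\sigma$ up to some time and $-\sigma$ afterwards. This is Eq. (15). Each CS piece lies in a triangle whose vertices have nonnegative altitude. ∎

## 5 Error Bound and the Mesh Refinement Algorithm

### 5.1 Direct Formulation as a Semidefinite Program

For $N\ge4$ and $\tau>0$, put $h=\tau/N$, $\delta=20/N^2$ and $\alpha_l=\pi(1-l^2/N^2)$ for $l=1,\dots,N$.

$[\mathbf{P4}_{N,\tau}]$: find $q_0,\dots,q_N\in\mathbb R^{n+N+1}$ such that, for all applicable indices,
$$|q_{i+1}-q_i|\le h,\qquad|q_{i+1}-2q_i+q_{i-1}|\le h^2,\qquad|q_i-c_j|\ge r_j,$$
$$|q_0-m_0(\alpha_l)|\le R(\alpha_l)-\delta,\qquad|q_N-m_1(\alpha_l)|\le R(\alpha_l)-\delta .$$

Let $G$ be the Gram matrix of the $q_i$, and let the columns of $Y$ be their projections onto $\mathbb R^n$. The pairs that arise are exactly those with $G\succeq Y^TY$. After squaring, all the constraints are linear in $(G,Y)$. Thus $[\mathbf{P4}_{N,\tau}]$ is a semidefinite feasibility problem, with one matrix inequality of order $n+N+1$ and $O(N(J+1))$ linear inequalities. Feasibility is monotone in $\tau$, so the least feasible value $\tau_N$ can be located by bisection.

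**Lemma 5.** *A solution of $[\mathbf{P4}_{N,\tau}]$ determines a curve $\xi$ on $[0,\tau]$ from $K_0$ to $K_1$ such that $|\xi'|\le1$, $|\xi''|\le1$ and $|\xi-c_j|^2\ge r_j^2-h^2/4$ throughout.*

**Proof.** Put $\alpha_0=\pi$, and let $\alpha_l\le\omega\le\alpha_{l-1}$. The integrand of Eq. (6) is at most $(\theta-\alpha_l)/\cos\frac{\alpha_l}2$. Also $\omega-\alpha_l\le2\pi l/N^2$ and $\cos\frac{\alpha_l}2\ge l^2/N^2$. Hence $\Delta_{\alpha_l}(\omega)\le2\pi^2/N^2<\delta$. By Eq. (5), it follows that $q_0\in K_0$ and $q_N\in K_1$.

Interpolate the $q_i$ linearly at the times $ih$, and extend the first and last edges. Let $\xi(s)$ be the average of this polygon over $[s-\frac h2,s+\frac h2]$. Then $\xi$ joins $q_0$ to $q_N$ and obeys both derivative bounds.

Each $\xi(s)$ is a convex combination $\sum_i\kappa_iq_i$. At $s=(i+t)h$ with $|t|\le\frac12$ and $0<i<N$, the weights of $q_{i-1},q_i,q_{i+1}$ are $\frac12(\frac12-t)^2$, $\frac34-t^2$ and $\frac12(\frac12+t)^2$. Near the ends only two adjacent nodes occur. In both cases the index has variance at most $\frac14$ under these weights. Since $|q_i-q_{i'}|\le h|i-i'|$,
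$$|\xi-c_j|^2=\sum_i\kappa_i|q_i-c_j|^2-\frac12\sum_{i,i'}\kappa_i\kappa_{i'}|q_i-q_{i'}|^2\ge r_j^2-\frac{h^2}4 .\qquad∎$$

**Theorem 3.** *Assume (A1) and (A2). For $N\ge L^*$,*
$$L^*-\frac{L^{*2}}{16N^2}\ \le\ 10+\tau_N\ \le\ L^*+\frac{40}{N^2}.$$
*The upper bound holds for every $N\ge4$.*

**Proof.** By Proposition 2, a minimizer of $[\mathbf{P2}]$ meets $\partial K_0$ and $\partial K_1$ normally. Prolonging it straight by a length $t\le5-\pi$ at each end therefore gives endpoints with $g_i=-t$.

Take $t=\delta$ and sample uniformly. By Lemma 2(c), this solves $[\mathbf{P4}_{N,\tau^*+2\delta}]$, which proves the upper bound.

For $N\ge L^*$, it follows that $h=\tau_N/N\le L^*/N\le1$. Put $\eta=h^2/4$, replace each $r_j^2$ by $r_j^2-\eta$, and discard the balls that become empty. The new data still satisfy (A1) and (A2). By Lemma 5, their problem $[\mathbf{P2}]$ has minimum at most $\tau_N$.

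Prolong a minimizer for the new data by $\frac3{26}\eta$ at each end, and append the coordinate $\sqrt\eta$. By Lemma 2(c), the result is feasible for the original problem $[\mathbf{P2}]$. Hence
$$\tau^*\le\tau_N+\tfrac3{13}\eta\le\tau_N+\frac{h^2}{16}.\qquad∎$$

Thus, under (A1) and (A2), cutting through the forbidden regions between mesh points gains at most $h^2/16$ in length, however small or numerous the regions are.

### 5.2 Recovery of a Violation–Free Path

Fix $\varrho>1$ so close to $1$ that (A2) still holds after all $p_i$, $c_j$ and $r_j$ are divided by $\varrho$. This is possible because the inequalities in (A2) are strict.

**Algorithm 1** (mesh refinement). Divide the data by $\varrho$, and choose $N\ge4$ with $41/N^2\le\varrho-1$.

1. By bisection, solve $[\mathbf{P4}_{N,\tau}]$ for some $\tau\le\tau_N+1/N^2$.
2. Form $\xi$ as in Lemma 5, and let $x$ be the fold of $(\xi,h/2)$.
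3. Put $\sigma=\min|x'|$. Let $w_0$ and $w_1$ be the directions of $x'(0)$ and $-x'(\tau)$. Put $e_0=x(0)-E_0(w_0)$, $e_1=x(\tau)-E_1(w_1)$ and $\epsilon=\max_i|e_i|$.
4. Test whether these quantities are defined, $\epsilon<1$, and
$$\max\Big\{\frac1{\sigma^2},\ \frac{1+\epsilon}{(1-\epsilon)^2}\Big\}\le\varrho .$$
If not, double $N$ and return to step 1.
5. To the CS curve from $p_i$ to $E_i(w_i)$, parametrized by $s\in[0,5]$, add $(3t^2-2t^3)e_i$ with $t=s/5$. Join the two resulting curves to $x$, multiply by $\varrho$, and return the curve parametrized by arc length.

**Theorem 4.** *Assume (A1) and (A2), let $\varrho$ be as above, and suppose that the semidefinite problems are solved exactly. Then Algorithm 1 stops after finitely many refinements. It returns a safe path in $\mathbb R^n$ of length at most $\varrho^2L^*$.*

**Proof.** We work with the divided data, whose minimum length we call $\tilde L$. Each $K_i-p_i$ is convex and contains $0$. Dividing a minimizer of the original $[\mathbf{P2}]$ by $\varrho$, with time unchanged, therefore gives a feasible curve for the divided data. Hence $\tilde L\le L^*$.

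By Lemmas 3 and 5 and Eq. (4), each curve $x$ of step 2 avoids all balls and has $|x'|\le1$ and $|x''|\le1$. Its endpoints lie within $h/2$ of $K_0$ and $K_1$. By Theorem 3, its duration is at most $\tilde L-10+41/N^2$.

Suppose that the algorithm does not stop. After a linear change of time, a subsequence of these curves converges in $C^1$ to a minimizer of $[\mathbf{P2}]$. The map $E_i$ is continuous away from $-b_i$. By Proposition 2, along this subsequence the quantities of step 3 are eventually defined, with $\sigma\to1$ and $\epsilon\to0$. The test is then eventually passed, a contradiction.

The curvature of a regular curve is at most the norm of its acceleration divided by its squared speed. At termination this is at most $\sigma^{-2}$ on the middle piece, and at most $(1+\epsilon)/(1-\epsilon)^2$ on the end pieces. The directions match at the junctions and at $p_0,p_1$. The end pieces stay within $5+\epsilon<6$ of the $p_i$. Multiplication by $\varrho$ therefore gives a safe path for the original data.

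Each end piece has length at most $5+\epsilon$, and the test implies $2\epsilon\le\varrho-1$. The returned length is thus at most $\varrho\,(L^*+2(\varrho-1))\le\varrho^2L^*$. ∎

## 6 Illustrative Examples

### 6.1 Fixed–Wing UAV with No–Fly Zones

In the example of [2], the turn radius is $0.9$ km. The vehicle flies from $(0,0)$ with heading $\pi/4$ to $(50,50)$ km with heading $\pi/2$, among six circular no–fly zones. Regard the zones as balls centered in the plane of the endpoints, and allow the vehicle to leave this plane. Then (A1) holds.

For each zone, the nearest point of $\Lambda_i$ is $p_i$. The smallest clearances are $\sqrt{73}-2.5>6$ km at the start and $9\sqrt2-6>6.7$ km at the goal. Both exceed six turn radii, which is $5.4$ km. Each ray is more than $70$ km from the other endpoint. Hence (A2) holds, and Theorems 2–4 apply to the minimum–length and prescribed–length problems for this layout.

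### 6.2 Role of the Assumptions

Assumption (A1) cannot be omitted. Take $p_0=(-8,0,0)$, $p_1=(8,0,0)$ and $a_0=a_1=(1,0,0)$. Place unit balls at the integer points $(0,i,j)$ with $|i|,|j|\le W$. Then (A2) holds, and every safe path in $\mathbb R^3$ has length at least $2W$.

Now take a planar safe path around the central ball alone, and place its transverse component in a fourth coordinate. It avoids all the balls, since $|\gamma-c|^2=|\gamma|^2+|c|^2$ for each center $c$. Hence $[\mathbf{P1}_\ell]$ is feasible for an $\ell$ independent of $W$.

Some clearance between the endpoints is also needed for the feasible lengths to form a half–line. With no obstacles, $a_1=a_0$ and $p_1=p_0+a_0/2$, the length $\frac12$ is feasible. The length $1$ is not, because such a path advances at least $\sin1>\frac12$ along $a_0$.

## 7 Conclusion

Under the separation and clearance assumptions (A1) and (A2), curvature bounded flight among spherical forbidden regions with both end poses fixed is a convex problem for each prescribed length. The mesh error in the minimum length is of second order, uniformly in the number and sizes of the regions. Finitely many refinements give a path with no inter–sample violation and a global optimality guarantee.

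Several restrictions remain. The constants in (A2) are not optimized, and we have not determined how much of (A2) is needed for the equivalence of (i) and (ii) alone. The energy cost is treated only with free terminal altitude, and no bound on the climb angle is imposed. The paths of Lemma 4 and Algorithm 1 may pass below the separating plane near the endpoints. Finally, Theorem 4 gives no bound on the final mesh size, and no numerical experiments are reported.
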